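\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[square,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prob}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{var}
\newcommand{\R}{\mathbb R}
\newcommand{\Nz}{\mathbb N_0}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\QQ}{\mathsf Q}
\newcommand{\F}{\mathfrak F}
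\newcommand{\HH}{\mathfrak H}
\newcommand{\T}{\mathrm T}
\newcommand{\Es}{\mathcal E}
\newcommand{\K}{\mathcal K}
\newcommand{\Um}{U_{\max}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Let}{\coloneqq}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Bounded control over adversarial channels]{Mean-square boundedness with bounded inputs over adversarial control channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study stochastic linear systems of spectral radius one, with arbitrary Jordan structure and perfectly observed state, whose inputs are multiplied componentwise by gains that an adversary selects. The gain sequence is only required to lie in a known compact shift-invariant set. Suppose that the input matrix has no zero column, and that the process noise is i.i.d.\ with a known law having zero mean, nonsingular covariance and all exponential moments. We prove that there is a single obstruction to mean-square boundedness: a probability law on the permitted sequences that makes the gains martingale differences along a periodic pattern of inputs which the plant cannot do without. If the obstruction is present, every policy fails, even with unbounded inputs and acknowledgments. If it is absent, a randomized finite-history policy with arbitrarily small inputs and no acknowledgments keeps all moments bounded, against an adversary who sees the whole past but not the controller's current random draw. With acknowledgments, deterministic policies and finitely many noise moments suffice. Without them, neither the randomization nor the tail condition can be dropped in general.
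\end{abstract}

\maketitle

\section{Introduction}

When a controller reaches its actuators through a network, the input that is applied need not be the input that was sent. The standard description of this effect multiplies each command by a random gain, which is $0$ or $1$ for packet losses and takes more general values for fading. For linear plants with unconstrained inputs the resulting theory is well developed \citep{Elia,Imer,Schenato}. One of its lessons is that the answers depend on whether the controller receives acknowledgments, that is, on whether it is told the past gains.

Hard bounds on the inputs change the problem. A noiseless stabilizable plant admits a bounded globally stabilizing feedback exactly when its spectral radius is at most one \citep{YSS}. For unbounded process noise, \citet{Ramponi} obtained mean-square boundedness for Lyapunov stable plants and large control authority; the second restriction was later removed for zero-mean noise \citep{CRHL,Ganguly}. Our starting point is the article of \citet{CAHLS}, who added a control channel with bounded i.i.d.\ gains acting componentwise. They proved mean-square boundedness for Lyapunov stable plants, large authority and a small noise-to-signal ratio. \citet{Mishra} treated Bernoulli losses within predictive control, again for Lyapunov stable plants.

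In their Remark 3.3, \citet{CAHLS} stress how little they assume about the set containing the gains, and name quantization as a source of such gains. A quantization error, however, is a function of the command, and gains imposed by an attacker may depend on the entire history of the loop. This raises the question of what can be achieved when the set is all that one knows. Worst-case channels have been studied as denial-of-service attacks \citep{Amin,DePersis}, as persistently exciting gains \citep{Chaillet,Chitour}, and as losses generated by an automaton \citep{Jungers}. In these models the gain is nonnegative, so a command that arrives has the intended sign. The zero-error control capacity of \citet{Ranade} allows general gains, for scalar plants with unconstrained inputs. We know of no earlier necessary and sufficient condition for a noisy plant with bounded inputs and adversarial gains.

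In this article we give such a condition in the following setting:
\begin{itemize}[label=$\circ$,leftmargin=*]
\item the state is observed perfectly, and the plant has spectral radius one and arbitrary Jordan blocks;
\item the gains may have any sign and may be chosen in response to the history of the loop, provided that their sequence lies in a known compact shift-invariant set.
\end{itemize}
The condition separates the plant from the channel. The plant determines a finite list of periodic patterns of inputs whose loss is fatal. The channel can mute a pattern if some probability law on the permitted sequences gives the corresponding gains conditional mean zero. Under the hypotheses on the noise and the input matrix in Assumption \ref{a:light}, mean-square boundedness is attainable if and only if no fatal pattern can be muted (Theorem \ref{t:main}). It is then attainable by a randomized policy with arbitrarily small inputs and no acknowledgments.

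The last assertion is the delicate one. A weak controller learns very little about the gains from the state, and the adversary, who sees what the controller has seen, can adapt later gains to the controller's estimation errors. We overcome this by combining \emph{nonnegative} estimates of exponentials of the gains with a convexity argument. The difficulty is real: for a scalar integrator the assertion fails if Gaussian noise is replaced by Laplace noise, and it fails for Gaussian noise if the controller may not randomize (Proposition \ref{p:sharp}). Theorem \ref{t:det} gives three situations in which deterministic policies and finitely many noise moments do suffice.

Several ingredients are borrowed. The duality in Lemma \ref{l:arb} is the one behind the fundamental theorem of asset pricing \citep{Harrison,Acciaio}. Steering a vector by winning a scalar game in every direction goes back to \citet{Blackwell}, and our Lyapunov function is a controllability function in the sense of \citet{Korobov}. \citet{Jungers} used the Skolem--Mahler--Lech theorem to reduce loss sequences to periodic ones, and \citet{Park} identified the role of roots of unity in intermittent filtering. As in \citep{CAHLS}, the moment bounds come from a theorem of \citet{PR}.

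\subsection*{Notation}
We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, and $\odot$ and $\oslash$ for the componentwise product and quotient. The set of indices of the nonzero entries of a vector $a$ is $\supp a$, and $\conv$ denotes the convex hull. The function $\sgn$ acts componentwise, with $\sgn0=1$. The letter $C$ denotes constants that may change from line to line, but never depend on time or on the behavior of the adversary.

We formulate the problem in \S\ref{s:problem}, state the results in \S\ref{s:main}, and prove them in \S\ref{s:proofs}.

\section{Problem Setup}\label{s:problem}

Consider the system
\begin{equation}\label{e:sys}
x_{t+1}=Ax_t+B(\nu_t\odot u_t)+w_t,\qquad x_0=\bar x,\qquad t\in\Nz,
\end{equation}
with state $x_t\in\R^d$, command $u_t\in\R^m$, channel gain $\nu_t\in\R^m$ and process noise $w_t\in\R^d$. The following hypotheses are in force throughout.

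\begin{assumption}\label{a:basic}\mbox{}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The spectral radius of $A$ is $1$. We let $n$ be the size of the largest Jordan block of $A$ with an eigenvalue on the unit circle.
\item The gain sequence $\nu=(\nu_t)_{t\in\Nz}$ belongs to a known nonempty closed set $\Omega\subseteq\T^{\Nz}$, where $\T\subset\R^m$ is compact and $\T^{\Nz}$ carries the product topology. If $(\nu_0,\nu_1,\ldots)\in\Omega$, then $(\nu_1,\nu_2,\ldots)\in\Omega$.
\end{enumerate}
\end{assumption}

Other spectral radii need no discussion. If $A$ is Schur stable, then $u_t=0$ will do. If $zA=\lambda z$ with $z\ne0$ and $\abs\lambda>1$, then bounded inputs and bounded noise means give $\abs{\EE[zx_{t+1}]}\ge\abs\lambda\abs{\EE[zx_t]}-C$, which forces divergence from suitable initial states.

A \emph{policy} is a sequence of Borel maps
\[
u_t=\pi_t(x_0,\ldots,x_t;\ \nu_0,\ldots,\nu_{t-1};\ \vartheta_0,\ldots,\vartheta_t),
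\]
where the $\vartheta_t$ are the controller's random draws, uniform on $[0,1]$. A policy is \emph{deterministic} if it ignores the draws, and \emph{unacknowledged} if it ignores the past gains. It has \emph{authority} $\Um$ if $\norm{u_t}\le\Um$ always. It is \emph{finite-history} if, for some $L$, it is $L$-periodic in $t$ and uses only the data of the last $L$ steps.

A \emph{closed loop} for a given policy is a solution of \eqref{e:sys} on a probability space with a filtration $(\F_t)_{t\in\Nz}$, such that
\begin{itemize}[label=$\circ$,leftmargin=*]
\item $\nu\in\Omega$ almost surely, and $x_t$ and $\nu_t$ are $\F_t$-measurable;
\item $w_t$ and $\vartheta_t$ are $\F_{t+1}$-measurable, and $\vartheta_t$ is independent of $\F_t$;
\item the noise satisfies the hypothesis of the result in question.
\end{itemize}
Thus the adversary may know the policy and the whole past, and may randomize. Only the current and future draws and noise are hidden from it. Against a deterministic policy it knows $u_t$ when it chooses $\nu_t$.

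\begin{prob}\label{prob:main}
Determine the triples $(A,B,\Omega)$ for which there is a policy of finite authority with the following property: for every $\bar x$ there is $\zeta<\infty$ such that $\EE[\norm{x_t}^2]\le\zeta$ for all $t\in\Nz$ and all closed loops.
\end{prob}

After a linear change of coordinates we may assume that $A=\diag(A_1,A_2)$, where $A_1$ is Schur stable and $A_2\in\R^{d_2\times d_2}$ has its spectrum on the unit circle. We write $B_2$, $x^{(2)}_t$ and $w_t^{(2)}$ for the corresponding blocks. We may further take $\R^{d_2}$ to be an orthogonal sum of spaces $\R^k$ or $\mathbb C^k\cong\R^{2k}$, $k\le n$, on each of which
\begin{equation}\label{e:jordan}
A_2=Se^N,\qquad S=\lambda I,\quad\abs\lambda=1,\qquad Ne_i=e_{i+1}\ \ (i<k),\quad Ne_k=0.
\end{equation}
Indeed, $\lambda e^N$ is similar to a Jordan block. On each summand let $De_i\Let ie_i$, and let $\Pi$ be the projection onto the first coordinate. The matrix $S$ is orthogonal and commutes with $N$, $N\tr$, $D$ and $\Pi$. The range of $\Pi$ is $\Es\Let\ker N\tr$, and $A_2\tr=S^{-1}$ on $\Es$. For $v\in\Es$ we set
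\begin{equation}\label{e:a}
a_t(v)\Let B_2\tr S^{t+1}v,\qquad\text{so that}\qquad\ip v{A_2^{-t-1}B_2u}=\ip{a_t(v)}u.
\end{equation}
Finally, let $q$ be the least positive integer such that $(\lambda/\lambda')^q=1$ whenever $\lambda,\lambda'$ are eigenvalues of $A_2$ whose ratio is a root of unity.

\section{Main Results}\label{s:main}

A \emph{pattern} is a sequence $J=(J_t)_{t\in\Nz}$ of subsets of $\{1,\ldots,m\}$. Let $B[J_t]$ be the matrix $B$ with the columns indexed by $J_t$ replaced by zero.

\begin{definition}
A pattern $J$ is \emph{fatal} if it is $q$-periodic and the pair
\[
\Bigl(A^q,\ \begin{bmatrix}A^{q-1}B[J_0]&\cdots&AB[J_{q-2}]&B[J_{q-1}]\end{bmatrix}\Bigr)
\]
is not stabilizable. A pattern $J$ can be \emph{muted} if there is a Borel probability measure $\QQ$ on $\Omega$ such that
\[
\EE_\QQ[\nu_{t,i}\mid\nu_0,\ldots,\nu_{t-1}]=0\qquad\text{for all }t\in\Nz\text{ and }i\in J_t.
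\]
\end{definition}

The first notion involves only the plant and the second only the channel. Our criterion is
\begin{equation}\label{e:M}
\text{no fatal pattern can be muted.}\tag{M}
\end{equation}
The empty pattern can always be muted, so \eqref{e:M} implies that $(A,B)$ is stabilizable.

\begin{assumption}\label{a:light}
In addition to Assumption \ref{a:basic}:
\begin{enumerate}[label=(\roman*),leftmargin=*,start=3]
\item The $w_t$ have a common known law with zero mean and finite nonsingular covariance, and $w_t$ is independent of $(\F_t,\vartheta_t)$.\label{a:iid}
\item $\EE[e^{\ip\eta{w_0}}]<\infty$ for every $\eta\in\R^d$, and $B$ has no zero column.\label{a:mgf}
\end{enumerate}
\end{assumption}

\begin{theorem}\label{t:main}
Suppose that Assumption \ref{a:light} holds.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If \eqref{e:M} holds, then for every $\Um>0$ there is a randomized, unacknowledged, finite-history policy of authority $\Um$ with the following property: for every $\bar x$ and $r\ge1$ there is $\zeta<\infty$ such that
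\[
\EE[\norm{x_t}^r]\le\zeta\qquad\text{for all }t\in\Nz\text{ and all closed loops}.
\]
\item If \eqref{e:M} fails, then there are a law $\QQ$ on $\Omega$ and $c>0$ such that, when $\nu$ has law $\QQ$ and is independent of the noise and the draws,
\[
\EE[\norm{x_t}^2]\ge ct\qquad\text{for all }t\in\Nz,
\]
for every $\bar x$ and every policy, bounded or not. This part does not need \ref{a:mgf}.
\end{enumerate}
\end{theorem}

\begin{remark}
In particular, under Assumption \ref{a:light}, suppose that some controller with unlimited inputs and acknowledgments withstands every adversary who sees nothing. Then a controller with arbitrarily small inputs and no acknowledgments withstands every adversary who sees the whole past. The theorem is qualitative. Its proof uses compactness, and we give no estimate of $\zeta$ or of the length of the history.
\end{remark}

For deterministic policies we allow a wider class of noises.

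\begin{assumption}\label{a:moment}
In addition to Assumption \ref{a:basic}, there are constants $p>2n+1$, $C_p<\infty$ and $\beta\ge0$ such that almost surely, for all $t$,
\[
\EE[\norm{w_t}^p\mid\F_t]\le C_p,\qquad\norm{\EE[w_t\mid\F_t]}\le\beta.
\]
\end{assumption}

\begin{theorem}\label{t:det}
Suppose that Assumption \ref{a:moment} and \eqref{e:M} hold. There is $\gamma>0$, depending only on $(A,B,\Omega)$, such that a deterministic finite-history policy of authority $\Um$ solves Problem \ref{prob:main} in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item with acknowledgments, if $\gamma\Um>\beta$;
\item without acknowledgments, if $\gamma\Um>\beta$ and either $\Omega=\T^{\Nz}$ or $\T\subset[0,\infty)^m$;
\item without acknowledgments, if $\rank B=m$ and $\Um$ is sufficiently large.
\end{enumerate}
In \textup{(a)} and \textup{(b)} the policy does not depend on $p$ or $C_p$.
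\end{theorem}

\begin{remark}
Random fluctuations of the gains can be counted as noise. Suppose that the gains are bounded, i.i.d.\ with mean $\bar\nu$, and independent of the process noise. Take $\T=\{\bar\nu\}$ and add $B((\nu_t-\bar\nu)\odot u_t)$ to $w_t$. Then \eqref{e:M} says that $(A,B\diag\bar\nu)$ is stabilizable. For Lyapunov stable $A$ we have $n=1$ and may take $p=4$. Thus Theorem \ref{t:det}(b) gives mean-square boundedness in the setting of \citep[Proposition 3.2]{CAHLS} with no condition on the noise-to-signal ratio.
\end{remark}

Outside the cases listed in Theorem \ref{t:det}, light tails and randomization may both be needed. For $k\ge1$ let $\Omega^{(k)}$ be the set of $\pm1$ sequences with no more than $k+1$ consecutive equal terms. For $A=B=1$ this channel satisfies \eqref{e:M}: a law muting the only fatal pattern would be fair coin tossing, which produces arbitrarily long runs.

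\begin{proposition}\label{p:sharp}
Let $d=m=1$, $A=B=1$ and $\Omega=\Omega^{(k)}$, and let the noise satisfy Assumption \ref{a:light}\ref{a:iid}.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Suppose that $w_0$ has a positive density whose logarithm is $\kappa$-Lipschitz, as a Laplace density does, and that $\tanh(\kappa\Um)^k\le1/2$. Then every unacknowledged policy of authority $\Um$ has a closed loop with $\sup_t\EE[x_t^2]=\infty$.
\item Suppose that $w_0$ is standard Gaussian, $k\ge4$ and $\Um<1/2$. Then every deterministic unacknowledged policy of authority $\Um$ has a closed loop with $\sup_t\EE[x_t^2]=\infty$.
\end{enumerate}
\end{proposition}

We close this section by evaluating \eqref{e:M} for three classes of channels.

\begin{example}[Arbitrary gains in a set]
Let $\Omega=\T^{\Nz}$. A pattern can be muted exactly when, for each $t$, some point of $\conv\T$ vanishes on $J_t$; take means in one direction and a product law in the other. Hence \eqref{e:M} says that the plant is stabilizable for every known $q$-periodic gain sequence in $\conv\T$. For $q=1$ it reads
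\[
(A,B\diag\bar\nu)\text{ is stabilizable for every }\bar\nu\in\conv\T,
\]
so a test on frozen gains settles the problem for arbitrarily varying ones.

For instance, let $A$ be the $2\times2$ identity, let $B$ have three pairwise independent columns, and let $\T=\{(-\alpha,1,1),(1,-\alpha,1),(1,1,-\alpha)\}$ with $1/2\le\alpha<1$. At each step the adversary reverses one actuator. Any two coordinates of a point of $\conv\T$ have positive sum, so \eqref{e:M} holds. Yet under Assumption \ref{a:light}\ref{a:iid} no linear feedback $u=Kx$ works, even without saturation. Indeed, $\det(B\diag(\nu)K)=c_1\nu_2\nu_3+c_2\nu_1\nu_3+c_3\nu_1\nu_2$ for some $c_i$. Its values on $\T$ add up to $(1-2\alpha)\sum c_i$, while its value at the centroid is a positive multiple of $\sum c_i$. It therefore vanishes somewhere in $\conv\T$, and i.i.d.\ gains with that mean make a nonzero linear functional of the state a martingale of unbounded variance.
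\end{example}

\begin{example}[Jamming]
Let $\T=\{0,(1,\ldots,1)\}$, and let $\Omega$ consist of the sequences with at most $\tau+\varrho l$ losses in every window of length $l$, where $\tau,\varrho\ge0$. Let $k^*$ be the least number of residues modulo $q$ such that losing all inputs at those residues is fatal. A nonnegative gain with mean zero vanishes almost surely. Therefore \eqref{e:M} holds for every $\tau$ if $\varrho<k^*/q$, and it fails if $\varrho\ge k^*/q$ and $\tau\ge q$.

If $A$ is the planar rotation by $\pi j/q$, with $q\ge2$ and $j$ coprime to $q$, and $B$ is a nonzero column, then $A^q=\pm I$ and $B,AB,\ldots,A^{q-1}B$ are pairwise independent. The critical loss rate is then $1-1/q$. For a rotation by an irrational multiple of $\pi$ it is $1$.
\end{example}

\begin{example}[Automata]
Let $\T$ be finite, and let $\Omega$ be the set of label sequences of the infinite paths from the initial state $s_0$ of a deterministic finite automaton. Given a $q$-periodic pattern $J$, start from all pairs $(s,r)$ of a state and a residue. Repeatedly delete $(s,r)$ if no convex combination of the labels of the edges $s\to s'$ with $(s',r+1)$ still present vanishes on $J_r$. If $(s_0,0)$ survives, the convex weights define a law that mutes $J$. Conversely, no pair that is visited with positive probability under a muting law is ever deleted. So \eqref{e:M} reduces to finitely many stabilizability tests and linear programs.
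\end{example}

\section{Proofs of Theorems \ref{t:main} and \ref{t:det} and Proposition \ref{p:sharp}}\label{s:proofs}

We use the following moment bound.

\begin{proposition}[{\citealp[Theorem 1]{PR}}]\label{p:PR}
Let $(X_k)$ be nonnegative and adapted to a filtration $(\mathfrak G_k)$. Suppose that $p>2$, $a>0$, $X_0\le H$, and that for all $k$
\[
\EE[X_{k+1}-X_k\mid\mathfrak G_k]\le-a\ \text{ on }\{X_k>H\},\qquad\EE[\abs{X_{k+1}-X_k}^p\mid\mathfrak G_k]\le M.
\]
Then, for $0<r<p-1$, $\sup_k\EE[X_k^r]$ is bounded by a constant depending only on $p,a,H,M,r$.
\end{proposition}

We also use three classical facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{f:sml} Let $\mu_1,\ldots,\mu_l$ be nonzero complex numbers such that no $\mu_i/\mu_j$ with $i\ne j$ is a root of unity. If the $c_j$ are not all zero, then $\sum_jc_j\mu_j^k=0$ for only finitely many $k\in\Nz$. This is the Skolem--Mahler--Lech theorem \citep[Chapter 2]{Everest}.
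\item\label{f:sep} If a convex cone of continuous functions on a compact metric space contains no strictly positive function, then some Borel probability measure gives each of its members a nonpositive integral. This follows from the Hahn--Banach and Riesz theorems.
\item\label{f:exp} A nonempty compact convex subset of $\R^m$ is the closed convex hull of its exposed points, that is, of the points that are the unique maximizer of some linear functional over the set. This follows from Straszewicz's theorem \citep[Theorem 18.6]{Rock}.
\end{enumerate}

The first lemma restates \eqref{e:M} in terms of directions in the state space.

\begin{lemma}\label{l:dir}
Condition \eqref{e:M} fails if and only if the pattern $(\supp a_t(v))_{t\in\Nz}$ can be muted for some nonzero $v\in\Es$.
\end{lemma}

\begin{proof}
Extend $a_t$ linearly to the complexification $\Es_{\mathbb C}$. The matrix $(A_2^q)\tr=S^{-q}e^{qN\tr}$ is the product of its commuting semisimple and unipotent parts, so its eigenvectors are exactly the eigenvectors of $S^q$ in $\Es_{\mathbb C}$. For such a vector $z$ and $0\le r<q$, the vectors $B_2\tr(A_2\tr)^{q-1-r}z$ and $a_{qk+r}(z)$, $k\in\Nz$, are nonzero multiples of $a_r(z)$. By the Hautus test, a $q$-periodic pattern $J$ is therefore fatal if and only if
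\begin{equation}\label{e:hautus}
\supp a_t(z)\subseteq J_t\ \text{ for all }t,\quad\text{for some eigenvector }z\in\Es_{\mathbb C}\text{ of }S^q.
\end{equation}
If a fatal pattern can be muted, take for $v$ the real or the imaginary part of $z$, whichever is nonzero.

Conversely, let $\QQ$ mute $(\supp a_t(v))_t$. Write $v=\sum_\mu z_\mu$, where the $z_\mu\in\Es_{\mathbb C}$ are eigenvectors of $S^q$ with distinct eigenvalues $\mu$. Then
\[
a_{qk+r}(v)=\sum\nolimits_\mu\mu^ka_r(z_\mu).
\]
By the choice of $q$, no ratio of two distinct $\mu$ is a root of unity. The pattern $J_t\Let\bigcup_\mu\supp a_t(z_\mu)$ is $q$-periodic, and it is fatal by \eqref{e:hautus}. By \ref{f:sml}, there is $k_0$ such that $\supp a_t(v)=J_t$ for all $t\ge qk_0$. The image of $\QQ$ under the shift by $qk_0$ is a law on $\Omega$, and it mutes $J$ by the tower property.
\end{proof}

The next lemma disposes of the Jordan blocks. Far from the origin, only the component of an increment along $\Es$ matters.

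\begin{lemma}\label{l:V}
For every integer $L\ge1$ and every $c>0$ there are Borel maps $V:\R^{d_2}\to[0,\infty)$ and $g:\R^{d_2}\to\Es$ such that, for all $x,h\in\R^{d_2}$,
\begin{equation}\label{e:V1}
\norm x\le C(1+V(x))^n,\qquad\abs{V(A_2^L(x+h))-V(x)}\le C(1+\norm h),
\end{equation}
and, if $V(x)\ge1$,
\begin{equation}\label{e:V2}
V(A_2^L(x+h))-V(x)\le-L+c\norm{g(x)}+\ip{g(x)}h+\frac{C(1+\norm h^2)}{V(x)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $G(s)\Let e^{-sN}\Pi e^{-sN\tr}$, $Q\Let\int_0^1(1-s)G(s)\,ds$ and $Q'\Let\int_0^1G(s)\,ds$. Both integrals are positive definite because $(N,\Pi)$ is controllable. Integration by parts gives $NQ+QN\tr=\Pi-Q'$. Within each summand in \eqref{e:jordan}, the $(i,j)$ entry of $G(s)$ is a multiple of $s^{i+j-2}$, and this gives $DQ+QD=Q'$. Hence $P\Let Q^{-1}$ and $R\Let PQ'P\succ0$ satisfy
\begin{equation}\label{e:PR}
PD+DP=R,\qquad PN+N\tr P=P\Pi P-R,\qquad PS=SP.
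\end{equation}

Choose $\eps>0$ with $L\eps\norm P^{1/2}\le2c$, and put $\Delta_r\Let r^D$ for $r>0$. For $x\ne0$ and $y=\Delta_r^{-1}x$, the quantity $\ip y{Py}$ has $r$-derivative $-\ip y{Ry}/r<0$ and decreases from $\infty$ to $0$. Let $V(x)$ be the value of $r$ at which it equals $\eps^2$, and let $V(0)\Let0$. By the implicit function theorem $V$ is smooth away from $0$. Moreover $V(\Delta_rx)=rV(x)$ and $V(Sx)=V(x)$.

Every $x\ne0$ equals $\Delta_{V(x)}y$ with $y$ on the ellipsoid $Y\Let\{V=1\}$. This gives the first bound in \eqref{e:V1}, and also $V(x)\le C(1+\norm x)$. Implicit differentiation yields $\nabla V(y)=2Py/\ip y{Ry}$ on $Y$. Define $g(x)\Let\Pi\nabla V(y)$ and $g(0)\Let0$. By \eqref{e:PR},
\begin{equation}\label{e:clf}
\ip{\nabla V(y)}{Ny}=\frac{\norm{\Pi Py}^2}{\ip y{Ry}}-1=\tfrac12\norm{\Pi Py}\,\norm{g(x)}-1\le\frac cL\norm{g(x)}-1.
\end{equation}

Suppose that $r\Let V(x)\ge1$. Since $\Delta_r^{-1}N\Delta_r=N/r$, we have
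\[
V(A_2^L(x+h))=rV(y+z),\qquad z\Let e^{LN/r}(y+\Delta_r^{-1}h)-y,
\]
where
\[
\norm z\le\frac{C(1+\norm h)}r,\qquad\Bigl\lVert z-\frac{LNy+\Pi h}r\Bigr\rVert\le\frac{C(1+\norm h)}{r^2}.
\]
Uniformly over $y\in Y$ and all $z$,
\[
\abs{V(y+z)-1}\le C\norm z,\qquad\abs{V(y+z)-1-\ip{\nabla V(y)}z}\le C\norm z^2.
\]
These bounds follow from Taylor's theorem for small $z$, and from the linear growth of $V$ otherwise. Together with \eqref{e:clf} they give \eqref{e:V2} and the second bound in \eqref{e:V1}. If $V(x)<1$, then $x$ lies in a fixed bounded set, and that bound follows from the linear growth of $V$.
\end{proof}

A \emph{rule} of length $L$ prescribes inputs of norm at most $\Um$ at times $s,\ldots,s+L-1$, as Borel functions of the data indexed by times from $s$ on, in the same way for every $s$. For a unit vector $v\in\Es$ put
\[
\Gamma_s(v)\Let\sum_{t=0}^{L-1}\ip{a_t(v)}{\nu_{s+t}\odot u_{s+t}}.
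\]
The rule \emph{pushes in direction $v$ with margin $c$} if, in every closed loop and for every $s$, we have $\EE[\Gamma_s(v)\mid\F_s]\ge c$ on any event of $\F_s$ on which the rule is started at time $s$. A \emph{steering family} with margin $c$ consists of finitely many rules of a common length, together with a Borel map that assigns to each unit $v\in\Es$ one of these rules pushing in direction $v$ with margin $c$.

The map $v\mapsto\Gamma_s(v)$ is linear with bounded coefficients. So a rule that pushes in one direction with margin $c>0$ pushes in all nearby directions with margin $c/2$. Appending zero inputs does not change $\Gamma_s$. By compactness of the unit sphere, a steering family with positive margin exists as soon as every direction has a rule with positive margin.

\begin{lemma}\label{l:steer}
Suppose that Assumption \ref{a:moment} holds, and that there is a steering family of length $L$ with margin $c>L\beta$. Then there is a policy which starts one of these rules at each multiple $s$ of $L$, chosen as a function of $x_s$, and under which $\EE[\norm{x_t}^r]$ is bounded uniformly over $t$ and over closed loops, for every $\bar x$ and $1\le r<(p-1)/n$.
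\end{lemma}

\begin{proof}
Take $V$ and $g$ from Lemma \ref{l:V}, with $c-L\beta$ in place of $c$. At time $s$ start the rule assigned to
\[
v\Let-g(x_s^{(2)})/\norm{g(x_s^{(2)})},
\]
or to a fixed unit vector if $g(x^{(2)}_s)=0$. We have $x^{(2)}_{s+L}=A_2^L(x^{(2)}_s+h)$, where
\[
h\Let\sum_{t=0}^{L-1}A_2^{-t-1}\bigl(B_2(\nu_{s+t}\odot u_{s+t})+w^{(2)}_{s+t}\bigr),\qquad\EE[\norm h^p\mid\F_s]\le C.
\]
By \eqref{e:a}, $\ip vh=\Gamma_s(v)+\sum_t\ip{S^{t+1}v}{w^{(2)}_{s+t}}$. By linearity in $v$, the margin inequality of a rule holds almost surely for all the directions assigned to it simultaneously. It therefore applies to our $\F_s$-measurable $v$, and $\EE[\ip vh\mid\F_s]\ge c-L\beta$. Now \eqref{e:V2} gives
\[
\EE\bigl[V(x^{(2)}_{s+L})-V(x^{(2)}_s)\bigm|\F_s\bigr]\le-L+C/V(x_s^{(2)})\qquad\text{on }\{V(x_s^{(2)})\ge1\}.
\]
In view of \eqref{e:V1}, Proposition \ref{p:PR} applies to $X_k\Let V(x^{(2)}_{kL})$, with $a=1/2$ and with $H$ and $M$ independent of the closed loop. It bounds $\EE[\norm{x^{(2)}_{kL}}^r]$ for $nr<p-1$. The terms $B(\nu_t\odot u_t)+w_t$ have uniformly bounded $p$-th moments, so Minkowski's inequality takes care of the intermediate times and of the Schur stable component.
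\end{proof}

It remains to construct rules that push. We first do so when the past gains are known.

\begin{lemma}\label{l:arb}
Suppose that \eqref{e:M} holds, and let $v\in\Es$ be a unit vector. There are $L$ and polynomial maps $f_t:(\R^m)^t\to\R^m$, with $f_0$ constant, such that
\begin{equation}\label{e:arb}
\sum_{t=0}^{L-1}\ip{a_t(v)}{\nu_t\odot f_t(\nu_0,\ldots,\nu_{t-1})}>0\qquad\text{for all }\nu\in\Omega.
\end{equation}
If $\Omega=\T^{\Nz}$ or $\T\subset[0,\infty)^m$, then all the $f_t$ can be taken constant.
\end{lemma}

\begin{proof}
As $L$ and the $f_t$ vary, the left-hand sides of \eqref{e:arb} form a linear space of continuous functions on $\Omega$. If none is strictly positive, \ref{f:sep} gives a law $\QQ$ under which all of them have mean zero. Then, for $i\in\supp a_t(v)$, the gain $\nu_{t,i}$ is orthogonal to every polynomial in $\nu_0,\ldots,\nu_{t-1}$. By the Stone--Weierstrass theorem $\QQ$ mutes $(\supp a_t(v))_t$, contrary to Lemma \ref{l:dir}.

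The same argument with constant $f_t$ yields a law $\QQ$ with $\EE_\QQ[\nu_{t,i}]=0$ for $i\in\supp a_t(v)$. If $\T\subset[0,\infty)^m$, these gains vanish almost surely, so $\QQ$ mutes the pattern. If $\Omega=\T^{\Nz}$, the product of the time marginals of $\QQ$ mutes it.
\end{proof}

Without acknowledgments it is not enough to replace $f_t$ by an unbiased estimate, since $\nu_t$ may be correlated with the estimation error. A lower bound that holds against every continuation of the adversary does, however, survive multiplication by a nonnegative weight known at the present time. The next two lemmas rebuild \eqref{e:arb} from such weights.

Fix $v$, $L$ and $f_t$ as in Lemma \ref{l:arb}, and write $a_t=a_t(v)$. Let $\Omega_t\subseteq\T^t$ be the compact set of prefixes of length $t$ of members of $\Omega$; thus $\Omega_0$ is a single point. We write $\omega y$ for the prefix $\omega$ followed by $y\in\T$. Define convex cones $\K_t$ of continuous functions on $\Omega_t$ backwards from $\K_L\Let\{0\}$. Given $\K_{t+1}$, let $\Psi_t$ be the convex cone of functions on $\Omega_{t+1}$ of the form
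\begin{equation}\label{e:psi}
\psi(\omega y)=\ip{a_t}{y\odot b}+\sum_{j=1}^le^{\ip{\xi_j}y}\phi_j(\omega y),\qquad l\in\Nz,\quad b,\xi_j\in\R^m,\quad\phi_j\in\K_{t+1}.
\end{equation}
Let $\K_t$ consist of the continuous $\phi$ for which some $\psi\in\Psi_t$ satisfies $\phi(\omega)\le\psi(\omega y)$ for all $\omega y\in\Omega_{t+1}$.

\begin{lemma}\label{l:cone}
The cone $\K_0\subseteq\R$ contains a positive number.
\end{lemma}

\begin{proof}
Let $H_t$ be the sum of the first $t$ terms in \eqref{e:arb}, viewed as a function on $\Omega_t$. Since $H_0=0$, it suffices to prove the following by downward induction on $t$:
\begin{equation}\label{e:claim}
\text{if }\omega\in\Omega_t\text{ and }H_t(\omega)\le0,\text{ then }\phi(\omega)>0\text{ for some }\phi\in\K_t.
\end{equation}
For $t=L$ there is no such $\omega$. Let $t<L$ and $H_t(\omega)\le0$. Put $\ell(y)\Let\ip{a_t}{y\odot f_t(\omega)}$, and define the compact sets
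\[
F\Let\{y:\omega y\in\Omega_{t+1}\},\qquad F_0\Let\{y\in F:\phi(\omega y)\le0\text{ for all }\phi\in\K_{t+1}\}.
\]
For $y\in F_0$ the induction hypothesis gives $0<H_{t+1}(\omega y)=H_t(\omega)+\ell(y)$. Hence the linear functional $\ell$ is strictly positive on the compact, possibly empty, set $\conv F_0$.

We claim that some $\psi\in\Psi_t$ satisfies $\psi(\omega y)>0$ for all $y\in F$. Otherwise \ref{f:sep} gives a probability measure $\QQ$ on $F$ such that
\begin{equation}\label{e:dual}
\int\ell\,d\QQ\le0,\qquad\int e^{\ip\xi y}\phi(\omega y)\,\QQ(dy)\le0\quad\text{for all }\xi\in\R^m,\ \phi\in\K_{t+1}.
\end{equation}
Let $X$ be the support of $\QQ$. The first inequality shows that $X\not\subseteq\conv F_0$. By \ref{f:exp}, $\conv X$ has an exposed point $y^*$ outside $F_0$, and necessarily $y^*\in X$. Choose $\phi\in\K_{t+1}$ with $\phi(\omega y^*)>0$, and choose $\xi$ such that $y^*$ is the unique maximizer of $\ip\xi\cdot$ on $X$. As $k\to\infty$, the probability measures proportional to $e^{k\ip\xi y}\QQ(dy)$ converge weakly to the point mass at $y^*$. Thus $\int e^{k\ip\xi y}\phi(\omega y)\,\QQ(dy)>0$ for large $k$. This contradicts \eqref{e:dual} and proves the claim.

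Take such a $\psi$, and let $0<\delta<\min_{y\in F}\psi(\omega y)$. The set of $\omega'\in\Omega_t$ having an extension $\omega'y$ with $\psi(\omega'y)\le\delta$ is compact and does not contain $\omega$. So there is a continuous $\phi\le\delta$ on $\Omega_t$ with $\phi(\omega)=\delta$ and with $\phi\le\min\psi$ on that set. This $\phi$ belongs to $\K_t$, which proves \eqref{e:claim}.
\end{proof}

\begin{lemma}\label{l:real}
For $0\le t\le L$ and $\phi\in\K_t$ there are a finite set $\Xi\subset\R^m$, a constant $C$, and $\R^m$-valued polynomials $b_t,\ldots,b_{L-1}$, where $b_r$ has the variables $Z_k(\xi)$ with $t\le k<r$ and $\xi\in\Xi$, such that the following holds. Let $\nu\in\Omega$ be adapted to $(\F_k)$, let $0\le\eps\le1$, and let the $Z_k(\xi)$, $t\le k<L$, be bounded, nonnegative, $\F_{k+1}$-measurable random variables with
\begin{equation}\label{e:Z}
\bigl\lvert\EE[Z_k(\xi)\mid\F_k]-e^{\ip\xi{\nu_k}}\bigr\rvert\le\eps.
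\end{equation}
Then
\begin{equation}\label{e:gain}
\EE\Bigl[\sum_{r=t}^{L-1}\ip{a_r}{\nu_r\odot b_r}\Bigm|\F_t\Bigr]\ge\phi(\nu_0,\ldots,\nu_{t-1})-C\eps.
\end{equation}
\end{lemma}

\begin{proof}
For $t=L$ the sum is empty and $\phi=0$. Let $t<L$, and let $\phi\le\psi$ with $\psi$ as in \eqref{e:psi}. By induction, each $\phi_j$ comes with a set $\Xi_j$, a constant $C_j$ and polynomials $b_r^{(j)}$. Let $\Xi$ consist of the $\xi_j$ and the members of the $\Xi_j$, and set
\[
b_t\Let b,\qquad b_r\Let\sum\nolimits_jZ_t(\xi_j)\,b_r^{(j)}\quad(t<r<L).
\]
Condition first on $\F_{t+1}$. The weights $Z_t(\xi_j)$ are nonnegative and $\F_{t+1}$-measurable, while $\phi_j(\nu_0,\ldots,\nu_t)$ is $\F_t$-measurable. So the left-hand side of \eqref{e:gain} is at least
\[
\ip{a_t}{\nu_t\odot b}+\sum\nolimits_j\EE[Z_t(\xi_j)\mid\F_t]\,\bigl(\phi_j(\nu_0,\ldots,\nu_t)-C_j\eps\bigr).
\]
By \eqref{e:Z} and the boundedness of $\T$ and of the $\phi_j$, this is at least $\psi(\nu_0,\ldots,\nu_t)-C\eps$. The constant $C$ does not depend on the bounds on the $Z_k(\xi)$.
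\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
(a) Assumption \ref{a:moment} holds with $\beta=0$ and every $p$. By Lemma \ref{l:steer} and the discussion preceding it, we need only find, for each unit $v\in\Es$, an unacknowledged rule that pushes in direction $v$ with positive margin. Since $\Omega$ is shift-invariant, we may condition on the event on which the rule is started and take the starting time to be $0$.

Take a positive $\phi\in\K_0$ from Lemma \ref{l:cone}, and let $\Xi$, $C$ and $b_0,\ldots,b_{L-1}$ be given by Lemma \ref{l:real}. We may assume $\Xi\ne\emptyset$. Fix $\eps\in(0,1]$ with $C\eps\le\phi/2$. As $B$ has no zero column, there is $\eta\in\R^d$ such that $B\tr\eta$ has no zero entry. After multiplying $\eta$ by a large number, the vectors
\[
\theta(\xi)\Let\xi\oslash(B\tr\eta),\qquad\xi\in\Xi,
\]
have norm at most $\Um/2$. Note that $\ip\eta{B(y\odot\theta(\xi))}=\ip\xi y$ for all $y$. Use the draw $\vartheta_t$ to generate $\theta_t$, uniform on the finite symmetric set $\Theta\Let\{\pm\theta(\xi):\xi\in\Xi\}$. For parameters $K,\delta>0$ the rule is
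\begin{equation}\label{e:policy}
u_t\Let\theta_t+\delta b_t,\qquad Z_t(\xi)\Let\abs\Theta\,\mathbf 1_{\{\theta_t=\theta(\xi)\}}\frac{\min\{K,e^{\ip\eta{x_{t+1}-Ax_t}}\}}{\EE[e^{\ip\eta{w_0}}]}.
\end{equation}
It uses only the states and the draws. The vector $b_t$ is $\F_t$-measurable, and it is bounded by a constant that depends on $K$ but not on $\delta$. By the independence of $\F_t$, $\vartheta_t$ and $w_t$,
\begin{gather*}
\EE[Z_t(\xi)\mid\F_t]=M_K\bigl(\ip\xi{\nu_t}+\delta\ip{B\tr\eta}{\nu_t\odot b_t}\bigr),\\
\text{where}\quad M_K(z)\Let\frac{\EE[\min\{K,e^{z+\ip\eta{w_0}}\}]}{\EE[e^{\ip\eta{w_0}}]}.
\end{gather*}
By Dini's theorem, $M_K(z)\to e^z$ uniformly on compact sets as $K\to\infty$. First choose $K$ so that $\abs{M_K(z)-e^z}\le\eps/2$ for $\abs z\le1+\max_{\xi\in\Xi,\,y\in\T}\abs{\ip\xi y}$. Then choose $\delta>0$ so small that \eqref{e:Z} holds and $\delta\norm{b_t}\le\Um/2$. Now $\norm{u_t}\le\Um$. Since $\theta_t$ has mean zero and is independent of $\F_t$, while $\nu_t$ is $\F_t$-measurable, \eqref{e:gain} gives
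\[
\EE[\Gamma_0(v)\mid\F_0]=\delta\,\EE\Bigl[\sum_{t=0}^{L-1}\ip{a_t}{\nu_t\odot b_t}\Bigm|\F_0\Bigr]\ge\delta\phi/2>0.
\]

(b) By Lemma \ref{l:dir} there are a unit vector $v\in\Es$ and a law $\QQ$ that mutes $(\supp a_t(v))_t$. The process $z_t\Let\ip{S^tv}{x_t^{(2)}}$ satisfies
\[
z_{t+1}=z_t+\ip{a_t(v)}{\nu_t\odot u_t}+\ip{S^{t+1}v}{w_t^{(2)}}.
\]
Let $\HH_t$ be generated by the gains and the noise before time $t$, and by the draws up to time $t$. Both $z_t$ and $u_t$ are $\HH_t$-measurable. Given $\HH_t$, the last two terms are independent with mean zero, and the variance of the last one is at least the smallest eigenvalue $c>0$ of the noise covariance. Thus $\EE[z_{t+1}^2\mid\HH_t]\ge z_t^2+c$, and $\EE[\norm{x_t}^2]\ge\EE[z_t^2]\ge ct$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:det}]
By Lemma \ref{l:arb} and the compactness of $\Omega$ and of the unit sphere of $\Es$, there are $L$, $c_0>0$ and finitely many tuples $(f_t)_{t<L}$ with the following properties. They satisfy $\norm{f_t}\le1/2$ on $(\conv\T)^t$, and for each unit $v\in\Es$ one of them makes the sum in \eqref{e:arb} at least $c_0$ throughout $\Omega$. Assign to $v$ the first such tuple. These data depend only on $(A,B,\Omega)$.

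(a), (b) By shift invariance, the rules $u_{s+t}\Let\Um f_t(\nu_s,\ldots,\nu_{s+t-1})$ form a steering family with margin $c_0\Um$. Put $\gamma\Let c_0/L$ and apply Lemma \ref{l:steer} with $r=2$, which is permitted since $p>2n+1$. In case (b) the $f_t$ can be taken constant, so no acknowledgments are used.

(c) Let $B^+$ be a left inverse of $B$, and let $0<\eps\le1/(2\sqrt m)$. Define recursively
\[
\hat f_t\Let f_t(\hat\nu_s,\ldots,\hat\nu_{s+t-1}),\qquad u_{s+t}\Let\Um\bigl(\hat f_t+\eps\sgn\hat f_t\bigr),
\]
where $\hat\nu_k$ is the Euclidean projection of $\bigl(B^+(x_{k+1}-Ax_k)\bigr)\oslash u_k$ onto $\conv\T$. Then $\norm{u_k}\le\Um$, and each entry of $u_k$ has modulus at least $\eps\Um$. Hence $\norm{\hat\nu_k-\nu_k}\le\norm{B^+}\norm{w_k}/(\eps\Um)$. The $f_t$ are Lipschitz on $(\conv\T)^t$, so
\[
\Gamma_s(v)\ge(c_0-C\eps)\Um-\frac C\eps\sum_{t=0}^{L-1}\norm{w_{s+t}},
\]
with $C$ independent of $\eps$ and $\Um$. Fix $\eps$ with $C\eps\le c_0/2$. We obtain a steering family with margin $c_0\Um/2-CLC_p^{1/p}/\eps$. This exceeds $L\beta$ for large $\Um$, and Lemma \ref{l:steer} applies.
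\end{proof}

\begin{proof}[Proof of Proposition \ref{p:sharp}]
(a) Let $\HH_t\Let\sigma(x_0,\ldots,x_t,\vartheta_0,\ldots,\vartheta_{t-1})$ and $\varrho\Let\tanh(\kappa\Um)$. Let $\alpha_t\ge1$ be the number of consecutive equal gains ending with $\nu_t$. We construct the gains so that, for all $t,j\in\Nz$,
\begin{equation}\label{e:inv}
\PP(\nu_t=1\mid\HH_t)=\tfrac12,\qquad\PP(\alpha_t>j\mid\HH_t,\nu_t)\le\varrho^j,\qquad\alpha_t\le k+1.
\end{equation}
Let $\nu_0$ be a fair sign, and suppose that \eqref{e:inv} holds at time $t$. The draw $\vartheta_t$ is independent of $\F_t$, and given $(\F_t,\vartheta_t)$ the state $x_{t+1}$ has the noise density translated by $x_t+\nu_tu_t$. By Bayes' formula, passing from $\HH_t$ to $\HH_{t+1}$ leaves the conditional law of $\alpha_t$ given $\nu_t$ unchanged, and changes the odds of the two values of $\nu_t$ by a factor of at most $e^{2\kappa\Um}$. So the more likely value $\sigma$ of $\nu_t$ given $\HH_{t+1}$ has conditional probability $\frac12+\chi$, with $0\le2\chi\le\varrho$.

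The adversary now selects an event $G\subseteq\{\nu_t=\sigma\}$ of conditional probability $\chi$ given $\HH_{t+1}$. It takes the smallest values of $\alpha_t$ first, and uses a private coin to split the last value taken. It sets $\nu_{t+1}=\nu_t$ on $G$ and $\nu_{t+1}=-\nu_t$ elsewhere.

Given $\HH_{t+1}$, the event $\{\nu_{t+1}=\sigma\}$ has probability $(\frac12-\chi)+\chi=\frac12$. The event $G$ takes up at most half of $\{\nu_t=\sigma\}$, and $\varrho^k\le\frac12$, so $\alpha_t\le k$ on $G$. Thus $\alpha_{t+1}\le k+1$. Outside $G$ we have $\alpha_{t+1}=1$, and for $j\ge1$
\[
\PP(\alpha_{t+1}>j\mid\HH_{t+1},\nu_{t+1}=\sigma)=2\,\PP(G\cap\{\alpha_t>j-1\}\mid\HH_{t+1})\le2\chi\varrho^{j-1}\le\varrho^j.
\]
This proves \eqref{e:inv} at time $t+1$. Consequently $\nu\in\Omega^{(k)}$ and $\EE[x_{t+1}^2\mid\HH_t,\vartheta_t]\ge x_t^2+\var(w_0)$ for all $t$.

(b) Divide time into blocks of three steps. In each block the adversary picks a time $\tau$, uniformly and independently. It sets $\nu_\tau=-\nu_{\tau-1}$, with $\nu_{-1}\Let1$, and it sets $\nu_t=\sgn u_t$ at the other two times. Runs have length at most five, so $\nu\in\Omega^{(k)}$.

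Number the times of a block $0,1,2$, and condition on the states up to its beginning and on the earlier gains. Let $\PP_j$ be the law of the states in the block given $\tau=j$. Let $\PP_*$ be their law if $\nu_t=\sgn u_t$ at all three times, and put $m_t\Let\EE_*[\abs{u_t}]$. The transition kernels of $\PP_j$ and $\PP_*$ differ only at step $j$, where they are Gaussian with unit variance and with means at most $2\abs{u_j}$ apart. Their total variation distance is therefore at most $2m_j/\sqrt{2\pi}\le m_j$. It follows that
\[
\EE_j[\abs{u_t}]=m_t\quad(t\le j),\qquad\bigl\lvert\EE_j[\abs{u_t}]-m_t\bigr\rvert\le\Um m_j\quad(t>j).
\]
Since $\nu_tu_t=\abs{u_t}$ unless $t=\tau$, averaging over $\tau$ gives
\[
\sum_{t=0}^2\EE[\nu_tu_t]\ge\frac{1-2\Um}3\sum_{t=0}^2m_t,\qquad\sum_{t=0}^2\EE[\abs{u_t}]\le2\sum_{t=0}^2m_t.
\]
Summing over blocks, we find $\EE[x_{3i}]-\bar x\ge\frac{1-2\Um}6\sum_{t<3i}\EE[\abs{u_t}]$. If $\EE[x_t^2]$ were bounded, then $\sum_t\EE[\abs{u_t}]$ would be finite. The Gaussian random walk $\sum_{s<t}w_s=x_t-\bar x-\sum_{s<t}\nu_su_s$ would then be bounded in $\mathrm L_1$, which is false.
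\end{proof}

\begin{thebibliography}{99}

\bibitem[Acciaio et~al.(2016)]{Acciaio}
B.~Acciaio, M.~Beiglb\"ock, F.~Penkner and W.~Schachermayer, A model-free version of the fundamental theorem of asset pricing and the super-replication theorem, \emph{Math. Finance} 26 (2016), 233--251.

\bibitem[Amin et~al.(2009)]{Amin}
S.~Amin, A.~A. C\'ardenas and S.~S. Sastry, Safe and secure networked control systems under denial-of-service attacks, in \emph{Hybrid Systems: Computation and Control}, Springer, 2009, 31--45.

\bibitem[Blackwell(1956)]{Blackwell}
D.~Blackwell, An analog of the minimax theorem for vector payoffs, \emph{Pacific J. Math.} 6 (1956), 1--8.

\bibitem[Chaillet et~al.(2008)]{Chaillet}
A.~Chaillet, Y.~Chitour, A.~Lor\'ia and M.~Sigalotti, Uniform stabilization for linear systems with persistency of excitation: the neutrally stable and the double integrator cases, \emph{Math. Control Signals Systems} 20 (2008), 135--156.

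\bibitem[Chatterjee et~al.(2010)]{CAHLS}
D.~Chatterjee, S.~Amin, P.~Hokayem, J.~Lygeros and S.~S. Sastry, Mean-square boundedness of stochastic networked control systems with bounded control inputs, arXiv:1004.0793, 2010.

\bibitem[Chatterjee et~al.(2012)]{CRHL}
D.~Chatterjee, F.~Ramponi, P.~Hokayem and J.~Lygeros, On mean square boundedness of stochastic linear systems with bounded controls, \emph{Systems Control Lett.} 61 (2012), 375--380.

\bibitem[Chitour and Sigalotti(2010)]{Chitour}
Y.~Chitour and M.~Sigalotti, On the stabilization of persistently excited linear systems, \emph{SIAM J. Control Optim.} 48 (2010), 4032--4055.

\bibitem[De~Persis and Tesi(2015)]{DePersis}
C.~De~Persis and P.~Tesi, Input-to-state stabilizing control under denial-of-service, \emph{IEEE Trans. Automat. Control} 60 (2015), 2930--2944.

\bibitem[Elia(2005)]{Elia}
N.~Elia, Remote stabilization over fading channels, \emph{Systems Control Lett.} 54 (2005), 237--249.

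\bibitem[Everest et~al.(2003)]{Everest}
G.~Everest, A.~van~der Poorten, I.~Shparlinski and T.~Ward, \emph{Recurrence Sequences}, American Mathematical Society, 2003.

\bibitem[Ganguly and Chatterjee(2022)]{Ganguly}
A.~Ganguly and D.~Chatterjee, Moment stability of stochastic processes with applications to control systems, arXiv:2206.00200, 2022.

\bibitem[Harrison and Pliska(1981)]{Harrison}
J.~M. Harrison and S.~R. Pliska, Martingales and stochastic integrals in the theory of continuous trading, \emph{Stochastic Process. Appl.} 11 (1981), 215--260.

\bibitem[Imer et~al.(2006)]{Imer}
O.~C. Imer, S.~Y\"uksel and T.~Ba\c{s}ar, Optimal control of LTI systems over unreliable communication links, \emph{Automatica} 42 (2006), 1429--1439.

\bibitem[Jungers et~al.(2018)]{Jungers}
R.~M. Jungers, A.~Kundu and W.~P.~M.~H. Heemels, Observability and controllability analysis of linear systems subject to data losses, \emph{IEEE Trans. Automat. Control} 63 (2018), 3361--3376.

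\bibitem[Korobov(1979)]{Korobov}
V.~I. Korobov, A general approach to the solution of the bounded control synthesis problem in a controllability problem, \emph{Mat. Sb.} 109(151) (1979), 582--606.

\bibitem[Mishra et~al.(2018)]{Mishra}
P.~K. Mishra, D.~Chatterjee and D.~E. Quevedo, Stabilizing stochastic predictive control under Bernoulli dropouts, \emph{IEEE Trans. Automat. Control} 63 (2018), 1579--1590.

\bibitem[Park and Sahai(2011)]{Park}
S.~Y. Park and A.~Sahai, Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling, in \emph{Proc. American Control Conference}, 2011.

\bibitem[Pemantle and Rosenthal(1999)]{PR}
R.~Pemantle and J.~S. Rosenthal, Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$, \emph{Stochastic Process. Appl.} 82 (1999), 143--155.

\bibitem[Ramponi et~al.(2010)]{Ramponi}
F.~Ramponi, D.~Chatterjee, A.~Milias-Argeitis, P.~Hokayem and J.~Lygeros, Attaining mean square boundedness of a marginally stable stochastic linear system with a bounded control input, \emph{IEEE Trans. Automat. Control} 55 (2010), 2414--2418.

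\bibitem[Ranade and Sahai(2019)]{Ranade}
G.~Ranade and A.~Sahai, Control capacity, \emph{IEEE Trans. Inform. Theory} 65 (2019), 235--254.

\bibitem[Rockafellar(1970)]{Rock}
R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem[Schenato et~al.(2007)]{Schenato}
L.~Schenato, B.~Sinopoli, M.~Franceschetti, K.~Poolla and S.~S. Sastry, Foundations of control and estimation over lossy networks, \emph{Proc. IEEE} 95 (2007), 163--187.

\bibitem[Yang et~al.(1997)]{YSS}
Y.~Yang, E.~D. Sontag and H.~J. Sussmann, Global stabilization of linear discrete-time systems with bounded feedback, \emph{Systems Control Lett.} 30 (1997), 273--281.

\end{thebibliography}

\end{document}
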